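# A Proximal-Newton Method with Rate $\widetilde O(\epsilon^{-1/3})$ for Single and Multi-task Regression with Structured Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least-squares regression penalized by a sum of Euclidean norms over arbitrarily overlapping groups. Chen, Lin, Kim, Peña, Carbonell and Xing solved this problem to accuracy $\epsilon$ in $O(1/\epsilon)$ iterations and asked whether $O(1/\sqrt\epsilon)$ is attainable. We give a randomized method that needs $\widetilde O((R^2/\epsilon)^{1/3})$ iterations, where $R$ bounds the $\ell_1$-norm of a solution after the columns of the design are normalized. The groups, their weights and the regularization parameter enter this count only through logarithms. The gain also holds for running time: up to logarithms, the factor $1/\epsilon$ in their total time bound becomes $\epsilon^{-1/3}$. The method rests on a smoothing of the conjugate of the penalty that obeys the same derivative bounds as the log-sum-exp function, however the groups overlap.

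**Keywords:** structured sparsity, overlapping groups, Newton's method, Laplacian systems, multi-task learning

## 1 Introduction

In many high-dimensional regressions the features are known to act in groups, and one feature may belong to several of them. Penalizing the sum of the Euclidean norms of the groups expresses this knowledge in a convex program. The overlaps couple the non-smooth terms, which makes the program hard to solve at scale.

Chen et al. [5] applied Nesterov's smoothing [20] to the penalty. Their main theorem gives $O(1/\epsilon)$ iterations, each with one gradient of the loss and one pass over the groups. Accelerated gradient sliding [13] reduces the number of loss gradients to $O(1/\sqrt\epsilon)$ but keeps $O(1/\epsilon)$ passes over the groups. The rate $O(1/\sqrt\epsilon)$ is available with an exact proximal operator, as for tree-structured groups [9] or $\ell_\infty$ group norms [18]. Up to a logarithm, it is also available for conic polyhedral penalties [16].

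Recent work goes below the exponent $1/2$ when only oracle calls are counted. The error after $t$ gradients on an $\ell_1$-ball can be $O(1/t^3)$ for quadratics [21] and $\widetilde O(1/t^3)$ for smooth convex functions [19]. The smoothed objective of [5] has smoothness of order $1/\epsilon$, so the latter result gives $\widetilde O(\epsilon^{-2/3})$ evaluations of its gradient, with further computation between evaluations. Analogous bounds on matrix-vector products hold for matrix games and hard-margin classification [10, 11], where no overlapping penalty is present.

This paper gives a method with three properties:

- **(a)** It takes $\widetilde O(\epsilon^{-1/3})$ iterations for every group structure.
- **(b)** Each iteration makes only polylogarithmically many passes over the data *and over the groups*. All other work is included in our time bound, and no proximal oracle is assumed.
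- **(c)** The iteration count depends on the column norms of the design, and not on its largest singular value.

Several ingredients are borrowed. The outer loop is the accelerated proximal point method [8]. Accelerating Newton's method under a third-derivative bound of the type in [2] is due to Carmon et al. [4]; see also Doikov [7]. The closest algorithm is that of Karmarkar, O'Carroll and Sidford [11], who solve regularized linear systems of small trace by sketching in the classification problem. Laplacian Hessians were exploited for matrix scaling in [1, 6]. Our contribution is to show that an arbitrary overlapping penalty can be absorbed into the smoothed function without harming its derivative bounds or its nearly linear cost.

Section 2 develops the method for one response, Section 3 treats several responses, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 Proximal-Newton Method for Univariate-Response Regression with Structured Sparsity

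Let $\mathbf X\in\mathbb R^{N\times J}$ have columns $\mathbf X_j$, let $\mathbf y\in\mathbb R^N$, and let $\mathcal G$ be any family of subsets of $\{1,\dots,J\}$. For $\lambda,w_g>0$, the problem is

$$\min_{\beta\in\mathbb R^J} f(\beta)\equiv\tfrac12\|\mathbf y-\mathbf X\beta\|^2+\Omega(\beta),\qquad \Omega(\beta)=\lambda\sum_{g\in\mathcal G}w_g\|\beta_g\|. \tag{1}$$

Unmarked norms are Euclidean or spectral, $\|u\|_H^2=u^THu$, and $\circ$ is the entrywise product. The coefficient of a zero column can be set to zero, so we assume that all columns are nonzero and all groups are nonempty. Fix a minimizer $\beta^*$ and put

$$m=J+\sum_{g\in\mathcal G}|g|,\qquad R\ge\max\Big\{\sqrt\epsilon,\ \sum_j\|\mathbf X_j\|\,|\beta^*_j|\Big\}. \tag{2}$$

We count exact real operations, including square roots, exponentials and logarithms.

### 2.1 Reformulation on the Simplex

Let $n=2J+1$ and let $\Delta$ be the probability simplex in $\mathbb R^n$. For $p\in\Delta$ define

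$$\beta(p)_j=R\,(p_j-p_{J+j})/\|\mathbf X_j\|.$$

The last coordinate of $p$ is a slack. We have $\mathbf X\beta(p)=Ap$ for a matrix $A$ whose columns have norm at most $R$. Let $C_g$ be the diagonal matrix with entry $\lambda w_gR/\|\mathbf X_j\|$ at positions $j$ and $J+j$ for each $j\in g$, and zeros elsewhere. Set

$$\bar\Omega(p)=\sum_g\|C_gp\|,\qquad \bar f(p)=\tfrac12\|\mathbf y-Ap\|^2+\bar\Omega(p).$$

Since $(a-b)^2\le a^2+b^2$ for $a,b\ge0$, with equality when $ab=0$,

$$f(\beta(p))\le\bar f(p),\qquad \min_\Delta\bar f=f(\beta^*). \tag{3}$$

**Example.** For $J=3$, unit columns, and groups $g_1=\{1,2\}$ and $g_2=\{2,3\}$,

$$\bar\Omega(p)=\lambda R\Big(w_{g_1}\sqrt{p_1^2+p_2^2+p_4^2+p_5^2}+w_{g_2}\sqrt{p_2^2+p_3^2+p_5^2+p_6^2}\Big).$$

The remaining data are summarized by

$$\omega=\sum_g\|C_g\|,\qquad \Theta=(R+\|\mathbf y\|)^2+\omega,\qquad \Lambda=2\log(8n\Theta/\epsilon).$$

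For a failure probability $\delta\le1/2$, the notation $\widetilde O$ hides a fixed power of $\log(m\Theta/(\epsilon\delta))$. Because $\log\Lambda\le\Lambda/2$,

$$\log(4n\Theta/\mu)\le\Lambda\qquad\text{for all }\mu\ge\mu_*\equiv\epsilon/(2\Lambda). \tag{4}$$

### 2.2 Proximal-Newton Method

We leave the penalty intact and smooth its conjugate. On the relative interior of $\Delta$, let

$$h(p)=\sum_j\big(p_j-\tfrac1n\big)\log p_j .$$

This is the symmetrized Kullback–Leibler divergence from the uniform distribution. It is strictly convex, tends to infinity at the boundary, and satisfies $0\le h(p)\le\max_j\log(1/p_j)$. Define

$$\Psi_\mu(v)=\max_{p\in\Delta}\ \{v^Tp-\bar\Omega(p)-\mu h(p)\}, \tag{5}$$

and let $p_\mu(v)$ be the maximizer. The central fact is that the two derivative bounds below do not involve $\bar\Omega$.

**Theorem 1.** *For every $\mu>0$, the function $\Psi_\mu$ is convex and infinitely differentiable, with $\nabla\Psi_\mu(v)=p_\mu(v)$. Writing $p=p_\mu(v)$, we have for all $a\in\mathbb R^n$*

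$$\nabla^2\Psi_\mu(v)\preceq\frac{\operatorname{diag}(p)}\mu,\qquad \big|D^3\Psi_\mu(v)[a,a,a]\big|\le\frac{9\|a\|_\infty}\mu\,D^2\Psi_\mu(v)[a,a]. \tag{6}$$

*Moreover,*

$$1/p_j\le n\big(1+(2\|v\|_\infty+\omega)/\mu\big)\quad\text{for all }j. \tag{7}$$

The algorithm minimizes the dual function

$$F_\mu(\theta)=\tfrac12\|\theta\|^2-\mathbf y^T\theta+\Psi_\mu(A^T\theta),\qquad \nabla F_\mu(\theta)=\theta-\mathbf y+Ap_\mu(A^T\theta).$$

A small dual gradient certifies a good primal point.

**Lemma 1.** *If $\mu_*\le\mu\le R^2$ and $p=p_\mu(A^T\theta)$, then*

$$\bar f(p)\le f(\beta^*)+\mu\Lambda+\tfrac12\|\nabla F_\mu(\theta)\|^2.$$

*Proof.* By (5), every $p'\in\Delta$ satisfies

$$\bar f(p')+\mu h(p')+F_\mu(\theta)\ge\tfrac12\|\theta-\mathbf y+Ap'\|^2,$$

with equality at $p'=p$. Hence $\bar f(p)\le\min_\Delta(\bar f+\mu h)+\frac12\|\nabla F_\mu(\theta)\|^2$.

Mix a minimizer of $\bar f$ with the uniform distribution, giving the latter weight $\mu/\Theta$. Since $0\le\bar f\le\Theta$ on $\Delta$, the mixture has $\bar f\le f(\beta^*)+\mu$ and $h\le\log(n\Theta/\mu)$. Now apply (4). □

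Neither derivative of $\Psi_\mu$ has a closed form in $v$. The next two lemmas show that a Newton step is nevertheless cheap.

**Lemma 2.** *Let $U=n(2+(2\|v\|_\infty+\omega)/\mu)$ and $0<\eta\le1/2$. With probability at least $1-\delta$, one can compute $\hat p\in\Delta$ with $\|\log\hat p-\log p_\mu(v)\|_\infty\le\eta$ in time $m\cdot\operatorname{polylog}(mU/(\eta\delta))$.*

For $\mu_*\le\mu\le R^2$ we use the abbreviations

$$\kappa=R^2/\mu,\qquad \sigma=\kappa^{2/3},\qquad \varrho=\mu/R.$$

Let $T_X\ge N$ bound the time of a product with $\mathbf X$ or $\mathbf X^T$. The column norms are taken as given.

**Lemma 3.** *Fix $\mu\in[\mu_*,R^2]$. There is a preprocessing of cost $\widetilde O(\kappa^{1/3}(T_X+J))$ after which the following can be done for any $\theta,b\in\mathbb R^N$ and $s\ge\sigma$. With $H=\nabla^2F_\mu(\theta)+sI$, one finds an implicit matrix $\hat H$, a vector $u$, and the number $\|u\|_{\hat H}$, such that*

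$$H\preceq\hat H\preceq2H,\qquad \|u-\hat H^{-1}b\|_{\hat H}\le\tfrac1{10}\|b\|_{\hat H^{-1}}.$$

*A call costs $\widetilde O(T_X+m+J\kappa^{1/3})$, where $\widetilde O$ also hides powers of $\log(2+\|\theta\|^2/\epsilon)$. The preprocessing and each call fail with probability at most $\delta$, even for adaptively chosen inputs.*

---

**Algorithm 1** Proximal-Newton Method for Overlapping Groups

**Input:** $\mathbf X,\mathbf y,\mathcal G,\lambda,\{w_g\},\epsilon,R$.

**Initialization:** Set $\theta=\mathbf y$. Let $\mu_0$ be the least number of the form $2^i\mu_*$ with $\mu_0\Lambda\ge R^2$.

**Iterate** For each stage $\mu=\mu_0,\mu_0/2,\dots,\mu_*$:

1. Set $z=\theta$, $\ \tau=\frac1{2\sqrt\sigma}$, $\ \bar k=\big\lceil\frac2\tau\log\frac{384\kappa^2\mu\Lambda}\epsilon\big\rceil$ and $\eta=\frac{\sqrt\epsilon}{100\kappa^2\sqrt{\bar k}}$.
2. Repeat $\bar k$ times:
$$w=\frac{\theta+\tau z}{1+\tau},\qquad \theta\leftarrow\mathrm{Prox}(w),\qquad z\leftarrow(1-\tau)z+\tau\big(w-2\sigma(w-\theta)\big).$$

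**Output:** $\hat\beta=\beta(\hat p)$, where $\|\hat p-p_{\mu_*}(A^T\theta)\|_1\le\epsilon/(4\Theta)$.

**Procedure** $\mathrm{Prox}(w)$. Set $x=w$ and $\eta'=\min\{1/4,\eta/\varrho\}$. Let $I\ge0$ be the least integer with $2^I\sigma\ge4(\|w-\mathbf y\|+R)/\varrho$. For $s=2^I\sigma,\dots,2\sigma,\sigma$, put $\phi_s=F_\mu+\frac s2\|\cdot-w\|^2$ and $a_s=s\varrho^2/25$, and repeat:

- (i) By Lemma 2, compute $b$ with $\|b-\nabla\phi_s(x)\|\le\eta'\sqrt{sa_s}/20$.
- (ii) By Lemma 3 at the point $x$, compute $u$ and $\hat\nu=\|u\|_{\hat H}/\sqrt{a_s}$.
- (iii) If $\hat\nu\le\eta'$, pass to the next $s$. Otherwise set $x\leftarrow x-u/(2+2\hat\nu)$.

Return $x$.

---

An *iteration* is one execution of (i)–(iii), so the count below includes all three loops.

### 2.3 Convergence Rate and Time Complexity

**Theorem 2.** *Let $R$ satisfy (2) and put $t_\epsilon=(R^2/\epsilon)^{1/3}$. With probability at least $1-\delta$, Algorithm 1 returns $\hat\beta$ with $f(\hat\beta)-f(\beta^*)\le\epsilon$ after*

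$$\widetilde O(t_\epsilon)=\widetilde O\big((R^2/\epsilon)^{1/3}\big) \tag{8}$$

*iterations, and its total running time is*

$$\widetilde O\big((T_X+m)\,t_\epsilon+J\,t_\epsilon^2\big). \tag{9}$$

The proof balances two costs. A stage makes $\widetilde O(\sqrt\sigma)$ calls to Prox. By (6), a call that moves a distance $r$ takes $\widetilde O(1+r^2/\varrho^2)$ iterations. The accelerated scheme keeps $\sum r^2$ at $\widetilde O(\mu/\sigma)$. A stage therefore takes $\widetilde O(\sqrt\sigma+\kappa/\sigma)=\widetilde O(\kappa^{1/3})$ iterations. Appendix A.5 gives the details.

For comparison, Theorem 2 of [5] bounds the number of iterations by

$$\sqrt{\frac{4\|\beta^*\|^2}\epsilon\Big(\lambda_{\max}(\mathbf X^T\mathbf X)+\frac{|\mathcal G|\,\lambda^2\max_j\sum_{g\ni j}w_g^2}{\epsilon}\Big)}. \tag{10}$$

Suppressing the instance constants, the total time there is $O(J^2N+(J^2+m)/\epsilon)$. In the same cost model we obtain the following.

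**Corollary 1.** *With probability at least $1-\delta$, problem (1) can be solved to accuracy $\epsilon$ in time*

$$O(J^2N)+\widetilde O\big((J^2+m)(R^2/\epsilon)^{1/3}\big).$$

*Proof.* A QR factorization reduces the problem to $N\le J$, preserving the column norms and changing $f$ by a constant. Then $T_X=O(J^2)$, and (9) proves the claim when $t_\epsilon\le J$.

When $t_\epsilon>J$, use the cutting-plane method of [14]. With constant probability it minimizes a convex function on a cube in $\mathbb R^J$, to within a fraction $\alpha$ of its range, using $O(J\log(J/\alpha))$ subgradients and $J^3\operatorname{polylog}(J/\alpha)$ further time. We apply it to the rescaled box $\|\mathbf X_j\||\beta_j|\le R$, on which the range of $f$ is at most $J^2\Theta$. A subgradient costs $O(J^2+m)$, and repetition reduces the failure probability. □

**Remarks (Choice of $R$).** Suppose that the groups cover all features, $w_g=\sqrt{|g|}$, and the columns have unit norm. Then $\lambda\|\beta^*\|_1\le\Omega(\beta^*)\le\|\mathbf y\|^2/2$, which gives an explicit $R$.

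In general one may try $R=2^i\sqrt\epsilon$ for $i=0,1,\dots$ and retain the best output. The cost bounds need only $R\ge\sqrt\epsilon$, and the costs grow geometrically. The retained point is therefore $\epsilon$-optimal within the bounds (8) and (9) for the smallest $R$ allowed by (2).

**Remarks (Comparison of norms).** Let $t_0=(\lambda_{\max}(\mathbf X^T\mathbf X)\|\beta^*\|^2/\epsilon)^{1/2}$. This is the order of the accelerated proximal-gradient bound when the proximal operator is free. For the smallest admissible $R$, the Cauchy–Schwarz inequality gives $t_\epsilon\le1+(\|\beta^*\|_0\,t_0^2)^{1/3}$. Up to logarithms, (8) thus improves on $t_0$ once $t_0$ exceeds the support size, and sooner for correlated designs. For a dense solution and coarse accuracy, (10) can be smaller than (8). Running both methods side by side attains the better time.

## 3 Proximal-Newton Method for Multi-task Regression with Structured Sparsity

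Now let $\mathbf Y\in\mathbb R^{N\times K}$, and let $\mathcal G$ consist of groups of tasks. The multi-task problem of [5] is

$$\min_{\mathbf B\in\mathbb R^{J\times K}}\ \tfrac12\|\mathbf Y-\mathbf X\mathbf B\|_F^2+\lambda\sum_{j=1}^J\sum_{g\in\mathcal G}w_g\|\beta_{jg}\|, \tag{11}$$

where $\beta_{jg}$ holds the entries of row $j$ indexed by $g$. Stacking the columns of $\mathbf B$ turns (11) into (1) with design $I_K\otimes\mathbf X$. There are $JK$ features, the groups have total size $J\sum_g|g|$, and a product with the design costs $KT_X$. Theorem 2 applies directly.

**Corollary 2.** *Let $\mathbf B^*$ solve (11), let $R\ge\max\{\sqrt\epsilon,\sum_{j,k}\|\mathbf X_j\||\beta^*_{jk}|\}$, and put $t_\epsilon=(R^2/\epsilon)^{1/3}$. With probability at least $1-\delta$, Algorithm 1 solves (11) to accuracy $\epsilon$ in $\widetilde O(t_\epsilon)$ iterations and in time*

$$\widetilde O\Big(t_\epsilon\Big(KT_X+J\sum_g|g|+JKt_\epsilon\Big)\Big).$$

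**Remarks (Time complexity).** After the QR reduction, and when $t_\epsilon\le J$, an iteration costs $\widetilde O(J^2K+J\sum_g|g|)$. Up to logarithms, this is the cost of each of the $O(1/\epsilon)$ multi-task iterations in [5].

## 4 Conclusions

Least squares with arbitrary overlapping groups can be solved with $\widetilde O(\epsilon^{-1/3})$ passes over the data and the groups. This exponent is below the value $1/2$ asked for in [5]. The result is a worst-case bound for the squared loss in real arithmetic. We have not optimized the logarithmic factors or tested the method numerically, and we do not prove a matching lower bound.

## Appendix

### A.1 Tools

We use five published results. The algorithms in (T1) and (T2) succeed with probability at least $1-\delta$, and $0<\eta\le1/2$ throughout.

**(T1) Linear systems [24, 12].** Let $M$ be symmetric, diagonally dominant and positive definite, with $e$ nonzeros. One can build a symmetric linear operator $Z$ with $(1-\eta)M^{-1}\preceq Z\preceq(1+\eta)M^{-1}$. The construction and each application take time $e\cdot\operatorname{polylog}(e/(\eta\delta))$.

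**(T2) Sparsification [23].** Given a graph Laplacian $L$ with $n$ vertices and $e$ edges, one can find a Laplacian between $0.99L$ and $1.01L$ with $n\cdot\operatorname{polylog}(n/\delta)$ edges, in time $(n+e)\operatorname{polylog}((n+e)/\delta)$.

**(T3) Matrix Chernoff bound [26].** If independent $n\times n$ matrices satisfy $0\preceq Y_i\preceq L/r$ and $\sum_i\mathbb EY_i=L$, then $\sum_iY_i$ lies between $(1-\eta)L$ and $(1+\eta)L$ with probability at least $1-2ne^{-\eta^2r/3}$.

**(T4) Matrix deviation [17].** Let $\Sigma\in\mathbb R^{k\times N}$ have independent uniform entries $\pm1/\sqrt k$. Let $\mathcal K\subset\mathbb R^N$ be bounded and symmetric, and let $\mathbf g$ be standard Gaussian. With probability at least $1-\delta$,

$$\sup_{x\in\mathcal K}\big|\|\Sigma x\|-\|x\|\big|\le\frac{O(1)}{\sqrt k}\Big(\mathbb E\sup_{x\in\mathcal K}\mathbf g^Tx+\sqrt{\log(2/\delta)}\,\sup_{x\in\mathcal K}\|x\|\Big).$$

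**(T5) Self-concordance [3, §9.6].** Let $\phi$ be strongly convex on $\mathbb R^N$, with $|D^3\phi[u,u,u]|\le2(D^2\phi[u,u])^{3/2}$. Put $H=\nabla^2\phi(x)$ and $\nu=\|\nabla\phi(x)\|_{H^{-1}}$. If $\|u\|_H\le1/2$, then $\phi(x+u)\le\phi(x)+\nabla\phi(x)^Tu+\|u\|_H^2$. If $\nu\le1/2$, then $\phi(x)-\min\phi\le\nu^2$.

### A.2 Proof of Theorem 1

**The Hessian as a graph.** Fix any positive $p\in\Delta$ and write $\Phi=\bar\Omega+\mu h$. Define

$$b_g=\|C_gp\|,\qquad q_{gj}=(C_gp)_j^2/b_g^2,\qquad c_j=p_j+1/n.$$

Each $q_g$ is a probability vector. We write $\mathbb E_g$ and $\operatorname{Var}_g$ for the mean and variance under it. For any $\xi$,

$$\|C_g(p+t\,p\circ\xi)\|=b_g\sqrt{(1+t\,\mathbb E_g\xi)^2+t^2\operatorname{Var}_g\xi}.$$

At $t=0$, the second derivative is $b_g\operatorname{Var}_g\xi$ and the third is $-3b_g(\mathbb E_g\xi)\operatorname{Var}_g\xi$. If $p^T\xi=0$, the corresponding derivatives of $h$ are $\sum_jc_j\xi_j^2$ and $-\sum_j(p_j+2/n)\xi_j^3$. Hence, in a tangent direction $\dot p=p\circ\xi$,

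$$D^2\Phi[\dot p,\dot p]=\xi^TM\xi,\qquad |D^3\Phi[\dot p,\dot p,\dot p]|\le3\|\xi\|_\infty\,\xi^TM\xi, \tag{12}$$

where

$$M=L+\mu\operatorname{diag}(c),\qquad L=\sum_gb_g\big(\operatorname{diag}(q_g)-q_gq_g^T\big).$$

The matrix $L$ is the Laplacian with edge weights $\sum_gb_gq_{gi}q_{gj}$. Thus $M$ is positive definite with nonpositive off-diagonal entries, and $G=M^{-1}$ is entrywise nonnegative. From $M\mathbf 1=\mu c$ we get

$$0\le Gp\le Gc=\mathbf 1/\mu,\qquad p^TGp\ge\frac{(p^T\mathbf 1)^2}{\mathbf 1^TM\mathbf 1}=\frac1{2\mu}. \tag{13}$$

Define

$$T=G-\frac{Gpp^TG}{p^TGp},\qquad [x]=\big\|G|x|\big\|_\infty,\qquad \|\xi\|_\star=[M\xi].$$

Then $\|\cdot\|_\star$ is a norm, and $\|\xi\|_\infty\le\|\xi\|_\star$. The vector $Tx$ maximizes $x^T\xi-\frac12\xi^TM\xi$ subject to $p^T\xi=0$. The kernel of $T$ is spanned by $p$, and $TM\xi=\xi$ whenever $p^T\xi=0$.

We have $MTx=x-\alpha p$ with $\alpha=p^TGx/p^TGp$. By (13), $|\alpha|\le2\mu[x]$ and $[p]\le1/\mu$. Therefore

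$$\|Tx\|_\star\le3[x]. \tag{14}$$

**Derivatives of $\Psi_\mu$.** Convexity is immediate from (5). The maximizer is interior, where $\Phi$ is smooth with a positive definite Hessian on the tangent space. By the implicit function theorem $p_\mu$ is smooth, and $\nabla\Psi_\mu=p_\mu$.

Let $p(t)=p_\mu(v+ta)$ and $\psi(t)=\Psi_\mu(v+ta)$. Differentiating the optimality condition gives $D^2\Phi[\dot p,e]=a^Te$ for every tangent vector $e$. Hence $\dot p=p\circ\xi$ with $\xi=T(p\circ a)$, and

$$\nabla^2\Psi_\mu(v)=\operatorname{diag}(p)\,T\operatorname{diag}(p). \tag{15}$$

Since $T\preceq G\preceq(\mu\operatorname{diag}(p))^{-1}$, the first bound in (6) follows.

Next, $\psi''=a^T\dot p=D^2\Phi[\dot p,\dot p]$. Differentiating both expressions gives

$$\psi'''=a^T\ddot p\qquad\text{and}\qquad\psi'''=D^3\Phi[\dot p,\dot p,\dot p]+2a^T\ddot p.$$

So $\psi'''=-D^3\Phi[\dot p,\dot p,\dot p]$. By (13) and (14), $\|\xi\|_\infty\le3\|a\|_\infty/\mu$. Now (12) gives the second bound in (6).

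**The lower bound on $p$.** The optimality condition says that

$$v_j-\partial_j\bar\Omega(p)-\mu\big(\log p_j-1/(np_j)\big)$$

does not depend on $j$. Compare $j$ with an index $i$ at which $p$ is largest. Using $p_i\ge1/n$ and $0\le\partial_j\bar\Omega\le\omega$, we get $\mu(1/(np_j)-1)\le2\|v\|_\infty+\omega$. This is (7). □

### A.3 Proof of Lemma 2

We follow $p_\rho(v)$ as $\rho$ decreases to $\mu$. The local step is a contraction in the norm $\|\cdot\|_\star$. Controlling a quadratic gradient term through its potential is a familiar device in analysis; see, for example, [25].

Extend $h$ to positive vectors by $h(p)=\sum_j(p_j-\frac1n\sum_ip_i)\log p_j$. Then $\Phi=\bar\Omega+\rho h$ is homogeneous of degree one, so $\nabla\Phi$ is invariant under scaling, and

$$\partial_jh(p)=\frac1n\sum_i\Big(\log\frac{p_j}{p_i}+1-\frac{p_i}{p_j}\Big).$$

Fix a positive base point $p\in\Delta$, and use the notation of A.2 with $\rho$ in place of $\mu$. On the subspace $p^T\xi=0$, define

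$$\mathcal R(\xi)=p\circ\big(v-\nabla\Phi(p\circ e^\xi)\big),\qquad \mathcal N(\xi)=\xi+T\mathcal R(\xi).$$

At a fixed point of $\mathcal N$, the vector $\mathcal R(\xi)$ is a multiple of $p$. Normalizing $p\circ e^\xi$ then gives $p_\rho(v)$.

**Step 1: $\mathcal N$ is $\frac12$-Lipschitz in $\|\cdot\|_\star$ on the ball $\|\xi\|_\star\le1/120$.** Put

$$Q(\xi)_j=\sum_gb_gq_{gj}\sum_iq_{gi}(\xi_i-\xi_j)^2.$$

Expanding the squares gives $M(\xi\circ\xi)=2\xi\circ M\xi-Q(\xi)-\rho\,c\circ\xi\circ\xi$. Multiplying by the nonnegative matrix $G$ shows that $GQ(\xi)\le2G(\xi\circ M\xi)$. Hence

$$[Q(\xi)]\le2\|\xi\|_\star^2. \tag{16}$$

For $p^T\zeta=0$, write $\bar\zeta=\frac1n\sum_i\zeta_i$. Direct differentiation gives

$$-D\mathcal R(\xi)[\zeta]_j=\sum_gb_gq_{gj}\sum_iq_{gi}\,\pi_{gij}\,(\zeta_j-\zeta_i)+\frac\rho n\sum_ip_ie^{\xi_i-\xi_j}(\zeta_j-\zeta_i)+\rho p_j(\zeta_j-\bar\zeta),$$

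where $\pi_{gij}=e^{\xi_j+2\xi_i}/(\mathbb E_ge^{2\xi})^{3/2}$. In particular $-D\mathcal R(0)[\zeta]=M\zeta-\rho\bar\zeta p$, which $T$ maps to $\zeta$. Consequently

$$D\mathcal N(\xi)[\zeta]=T\big(D\mathcal R(\xi)[\zeta]-D\mathcal R(0)[\zeta]\big).$$

Fix $g$ and $j$, and let $d_i=\xi_i-\xi_j$, so that $|d_i|\le1/60$. Then $\pi_{gij}=e^{2d_i}/(\mathbb E_ge^{2d})^{3/2}$ and $|\log\mathbb E_ge^{2d}|\le2.1\,\mathbb E_g|d|$. It follows that $|\pi_{gij}-1|\le3|d_i|+4\,\mathbb E_g|d|$. Applying Cauchy–Schwarz over $i$ and then over $g$,

$$\big|D\mathcal R(\xi)[\zeta]-D\mathcal R(0)[\zeta]\big|_j\le7\sqrt{Q(\xi)_jQ(\zeta)_j}+5\rho c_j\|\xi\|_\infty\|\zeta\|_\infty.$$

Apply Cauchy–Schwarz once more along each row of $G$. With (14), (16) and $[\rho c]=1$, this gives

$$\|D\mathcal N(\xi)[\zeta]\|_\star\le3(14+5)\|\xi\|_\star\|\zeta\|_\star\le\tfrac12\|\zeta\|_\star.$$

So if $\|\mathcal N(0)\|_\star\le1/400$, then $\mathcal N$ is a contraction that maps the ball of radius $1/120$ into the ball of radius $1/150$.

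**Step 2: continuation.** Start with $\rho=1500\mu U$ and uniform $p$. There $\nabla h(p)=0$, so

$$\|\mathcal N(0)\|_\star\le3(\|v\|_\infty+\omega)/\rho\le1/500.$$

Next suppose that $p=p_{\rho'}(v)$, where $\mu\le\rho\le\rho'\le\rho(1+1/(1500\log U))$. Up to a multiple of $p$, the vector $\mathcal R(0)$ has entries $(\rho'-\rho)(p_j\log p_j-1/n)$. By (7), these are at most $(\rho'-\rho)c_j\log U$ in absolute value. Again $\|\mathcal N(0)\|_\star\le1/500$. Thus $O(\log^2U)$ values of $\rho$ take us down to $\mu$.

**Step 3: cost and accuracy.** Introduce one extra vertex for each group $g$, and join it to each $j$ in the support of $q_g$ by an edge of weight $b_gq_{gj}$. Add $\rho\operatorname{diag}(c)$ to the Laplacian of this graph on the original vertices. The result is positive definite and diagonally dominant, has $O(m)$ nonzeros, and has Schur complement $M$.

Hence (T1) gives an operator $\hat G$ within factors $1\pm\eta_0$ of $G$, in nearly linear time. The identity

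$$x^TTx=\min_\alpha\,(x-\alpha p)^TG(x-\alpha p) \tag{17}$$

shows that the operator $\hat T$ formed from $\hat G$ is within the same factors of $T$. Its range lies exactly in the subspace $p^T\xi=0$. Evaluating $\mathcal R$ costs $O(m)$.

We have $(\rho/n)I\preceq M\preceq(\omega+2\rho)I$. So $M$ has condition number at most $U$, and $\|\xi\|_\infty\le\|\xi\|_\star\le U\|\xi\|$. On the ball, $\|\mathcal R(\xi)\|\le\rho U^{O(1)}$. Replacing $T$ by $\hat T$ therefore changes $\mathcal N$ by at most $\eta_0U^{O(1)}$ in $\|\cdot\|_\star$. Likewise, an error $\eta_1$ in the logarithm of the base point adds at most $\eta_1U^{O(1)}$ to the bounds of Step 2.

Choose $\eta_1=\eta U^{-C}$ and $\eta_0=\eta_1U^{-C}$ for a large absolute constant $C$. The margins $1/500<1/400$ and $1/150<1/120$ absorb these errors. For each $\rho$, the perturbed contraction reaches accuracy $\eta_1$ in $O(\log(U/\eta))$ steps. A union bound over the uses of (T1) completes the proof. □

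### A.4 Proof of Lemma 3

Let $p=p_\mu(A^T\theta)$ and $W=\nabla^2\Psi_\mu(A^T\theta)$.

**Step 1: compressing the groups.** In time $\widetilde O(m)$ we build an operator $\hat W$ with $W\preceq\hat W\preceq2W$ that can be applied in time $\widetilde O(J)$.

Compute $\hat p$ by Lemma 2 with accuracy $\eta_1$. Replacing $p$ by $\hat p$ changes every edge weight of $L$, and every $c_j$, by a factor $e^{O(\eta_1)}$. It changes $\|p\circ x\|_G$ by a factor $1\pm O(\eta_1\sqrt U)$. By (15) and (17),

$$a^TWa=\min_\alpha\|p\circ(a-\alpha\mathbf 1)\|_G^2.$$

So if $\eta_1$ is a small multiple of $U^{-1/2}$, the replacement changes $W$ by at most one percent in the semidefinite order.

We approximate $L$ at $\hat p$ by the clique sampling of [12]. For each $g$ and each $j$ in the support of $q_g$, draw $r$ independent indices $i$ from $q_g$. For each draw, add the edge $\{i,j\}$ with weight

$$\frac{b_g}r\cdot\frac{q_{gi}q_{gj}}{q_{gi}+q_{gj}},$$

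ignoring loops. The expected Laplacian is $L$. Each sampled edge has Laplacian at most $L/r$, because $\frac{q_{gi}q_{gj}}{q_{gi}+q_{gj}}(x_i-x_j)^2\le\operatorname{Var}_gx$. By (T3), $r=O(\log(n/\delta))$ gives a one-percent approximation.

Reduce this graph to $\widetilde O(J)$ edges by (T2), add $\mu\operatorname{diag}(c)$, and apply (T1) with accuracy $0.01$. Form the operator (15) from the result and multiply it by $1.1$. By (17), this is the required $\hat W$.

Put $s'=1+s$ and $\hat H=s'I+A\hat WA^T$. Then $H\preceq\hat H\preceq2H$.

**Step 2: preprocessing the design.** We reuse one sketch as a preconditioner, in the spirit of [22, 11]. Let $\gamma^2=\mu\sigma/2\le R^2$, and apply (T4) to

$$\mathcal K=\{A\zeta:\ \|\zeta\|_1\le1,\ \|A\zeta\|\le\gamma\}.$$

Its Gaussian width is at most $R\sqrt{2\log(2n)}$, and $R^2/\gamma^2=2\kappa^{1/3}$. Hence $k=\widetilde O(\kappa^{1/3})$ rows make the deviation at most $\gamma/2$. Compute $\tilde A=\Sigma A$ with $k$ products. By homogeneity,

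$$\big|\|\tilde A\zeta\|-\|A\zeta\|\big|\le\tfrac12\max\{\|A\zeta\|,\gamma\|\zeta\|_1\}\quad\text{for all }\zeta. \tag{18}$$

This event does not depend on the later inputs. It implies that the columns of $\tilde A$ have norm at most $3R/2$.

**Step 3: solving the system.** Write $Y=A\hat W^{1/2}$ and $Z=\tilde A\hat W^{1/2}$. Since $\hat W\preceq2\operatorname{diag}(p)/\mu$,

$$\|\hat W^{1/2}x\|_1^2\le2\|x\|^2/\mu,\qquad \|Y\|_F^2\le2\kappa,\qquad \|Z\|_F^2\le5\kappa.$$

Let $S=s'I+Y^TY$ and $\tilde S=s'I+Z^TZ$. By (18), $\big|\|Zx\|-\|Yx\|\big|\le\frac12\|x\|_S$. Therefore $\frac14S\preceq\tilde S\preceq\frac94S$. The Woodbury identity gives

$$\hat H^{-1}b=\frac{b-YS^{-1}Y^Tb}{s'},\qquad \tilde S^{-1}=\frac{I-Z^TE^{-1}Z}{s'},\qquad E=s'I_k+\tilde A\hat W\tilde A^T.$$

The matrices $\hat H$, $S$, $\tilde S$ and $E$ all have their spectra in $[s',s'+5\kappa]$. The required accuracy is therefore reached by $O(\log(2\kappa))$ Richardson steps on $Sx=Y^Tb$, preconditioned by $\tilde S$, with each system in $E$ solved to relative accuracy $(2\kappa)^{-O(1)}$.

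The square root of $\hat W$ is never formed. Every iterate and residual has the form $\hat W^{1/2}a$, and we store $a$. Apart from the system in $E$, a step costs $\widetilde O(T_X+kJ)$.

We solve $Ex=e$ by randomized coordinate descent [15]. First compute $\hat W\tilde A^T$ and the diagonal of $E$, in time $\widetilde O(kJ)$. Then repeatedly choose $i$ with probability $E_{ii}/\operatorname{tr}E$, and minimize $\frac12x^TEx-e^Tx$ over $x_i$. The expected decrease is $\|Ex-e\|^2/(2\operatorname{tr}E)$, which is at least a fraction $s'/\operatorname{tr}E$ of the optimality gap. Moreover,

$$\operatorname{tr}E/s'\le k+5\kappa/\sigma=\widetilde O(\kappa^{1/3}).$$

By Markov's inequality, $\widetilde O(\kappa^{1/3})$ steps suffice with the required probability. Each costs $O(J)$ if we maintain $\hat W\tilde A^Tx$. Finally, $\|u\|_{\hat H}$ needs one more product with $A^T$ and one with $\hat W$. □

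### A.5 Proof of Theorem 2

Assume for now that all randomized subroutines succeed. Every stage has $\mu_*\le\mu<2R^2/\Lambda\le R^2$. By (6), $F_\mu$ is $1$-strongly convex and $2\kappa$-smooth. Let $\theta_\mu$ be its minimizer, and put

$$P(w)=\arg\min_x\big\{F_\mu(x)+\tfrac\sigma2\|x-w\|^2\big\}.$$

**Lemma 4.** *Let $r=\|P(w)-w\|$. Then $\mathrm{Prox}(w)$ returns a point within distance $\eta$ of $P(w)$ after*

$$O\big((I+1)(r^2/\varrho^2+\log(1/\eta'))\big)$$

*iterations. All of its iterates satisfy $F_\mu(x)\le F_\mu(w)$.*

*Proof.* Since $\|A^Tu\|_\infty\le R\|u\|$, Theorem 1 gives

$$|D^3\phi_s[u,u,u]|\le\frac{9\|u\|}\varrho D^2\phi_s[u,u]\le\frac9{\varrho\sqrt s}\big(D^2\phi_s[u,u]\big)^{3/2}.$$

Thus $\phi=\phi_s/a_s$ satisfies the hypothesis of (T5).

Divide $b$, $H$ and $\hat H$ by $a_s$. Then $\hat\nu=\|u\|_{\hat H}$ and $\|b-\nabla\phi(x)\|_{H^{-1}}\le\eta'/20$. Lemma 3 gives $\|b\|_{\hat H^{-1}}\le\frac{10}9\hat\nu$ and $b^Tu\ge\frac89\hat\nu^2$. In particular, the quantity $\nu$ of (T5) is at most $2\max\{\hat\nu,\eta'\}$.

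If $\hat\nu\le\eta'$, then $\phi(x)-\min\phi\le4\eta'^2\le1$. By strong convexity, $x$ is within $\varrho\eta'\le\eta$ of the minimizer $x_s$ of $\phi_s$.

If $\hat\nu>\eta'$, then $\nabla\phi(x)^Tu\ge0.8\hat\nu^2$ and $\|u\|_H\le\hat\nu$. By (T5), step (iii) decreases $\phi$ by at least $0.15\hat\nu^2/(1+\hat\nu)$. There are two cases.

- If $\hat\nu\ge1/4$, the decrease is at least an absolute constant.
- If $\hat\nu<1/4$, the gap before the step lies between $0.12\eta'^2$ and $4\hat\nu^2$, and the step removes at least three percent of it.

An initial gap $g_0$ in $\phi$ therefore leads to $O(g_0+\log(1/\eta'))$ iterations.

For the first value of $s$, we have $\|\nabla F_\mu(w)\|\le\|w-\mathbf y\|+R\le s\varrho/4$. Hence $g_0\le\|\nabla F_\mu(w)\|^2/(2sa_s)\le1$. For each later value, the starting point satisfies

$$\phi_s(x)\le\phi_{2s}(x)\le\phi_{2s}(x_s)+a_{2s}=\min\phi_s+\tfrac s2\|x_s-w\|^2+2a_s.$$

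The distance $\|x_s-w\|$ is nonincreasing in $s$, so it is at most $r$. Thus $g_0\le13r^2/\varrho^2+2$.

The last assertion holds because neither a step nor a halving of $s$ increases $\phi_s(x)$. □

**One stage.** Suppose that a stage begins with

$$F_\mu(\theta)-\min F_\mu\le2\mu\Lambda. \tag{19}$$

Let $\mathcal E(w)=\min_x\{F_\mu(x)+\frac\sigma2\|x-w\|^2\}-\min F_\mu$. This function is $\sigma$-smooth and, since $\sigma\ge1$, $\frac12$-strongly convex. It vanishes at $\theta_\mu$, and $\nabla\mathcal E(w)=\sigma(w-P(w))$. Consider the potential

$$V=\mathcal E(\theta)+\tfrac14\|z-\theta_\mu\|^2.$$

By (19), its initial value satisfies $V_0\le3\mu\Lambda$.

First consider an exact step. With $d=\nabla\mathcal E(w)$ and $\bar z=(1-\tau)z+\tau w$, it produces $\theta^+=w-d/\sigma$ and $z^+=\bar z-2\tau d$. Smoothness and convexity give

$$\mathcal E(\theta^+)\le\mathcal E(w)-\frac{\|d\|^2}{2\sigma},$$

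$$\tfrac14\|z^+-\theta_\mu\|^2\le\tfrac{1-\tau}4\|z-\theta_\mu\|^2+\tfrac\tau4\|w-\theta_\mu\|^2-\tau d^T(\bar z-\theta_\mu)+\tau^2\|d\|^2.$$

The definition of $w$ gives $\tau(\bar z-\theta_\mu)=\tau(w-\theta_\mu)+(1-\tau)(w-\theta)$. By strong convexity,

$$\tau d^T(\bar z-\theta_\mu)\ge\mathcal E(w)-(1-\tau)\mathcal E(\theta)+\tfrac\tau4\|w-\theta_\mu\|^2.$$

Combine these three inequalities, using $\tau^2=1/(4\sigma)$ and $\|d\|=\sigma r$. This gives $V^+\le(1-\tau)V-\sigma r^2/4$.

The actual step differs by at most $\eta$ in $\theta^+$ and by at most $\sqrt\sigma\eta$ in $z^+$. Since $\sqrt{\mathcal E}$ is $\sqrt{\sigma/2}$-Lipschitz, $\sqrt{V^+}$ grows by at most $\sqrt\sigma\eta$. The inequality $(a+b)^2\le(1+\tau/2)a^2+3b^2/\tau$ then yields

$$V_{k+1}\le(1-\tau/2)V_k-\sigma r_k^2/4+6\kappa\eta^2.$$

Our parameters satisfy $6\kappa\eta^2\bar k\le\epsilon/(128\kappa^2)\le\mu\Lambda$ and $e^{-\tau\bar k/2}V_0\le\epsilon/(128\kappa^2)$. Hence

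$$V_k\le4\mu\Lambda,\qquad V_{\bar k}\le\frac\epsilon{64\kappa^2},\qquad \sum_k\frac{r_k^2}{\varrho^2}\le\frac{16\mu\Lambda}{\sigma\varrho^2}=16\Lambda\kappa^{1/3}. \tag{20}$$

Since $\|\theta-\theta_\mu\|^2\le4V$, the stage ends with

$$\|\nabla F_\mu(\theta)\|^2\le\epsilon/4. \tag{21}$$

We next check the logarithmic factors. From $\nabla F_\mu(\theta_\mu)=0$ we get $\|\theta_\mu-\mathbf y\|\le R$. By (20), $\|w-\theta_\mu\|^2\le16\mu\Lambda$. By Lemma 4, every iterate of Prox has $\|x-\theta_\mu\|^2\le2\kappa\|w-\theta_\mu\|^2$. Thus $I$, $\log(1/\eta')$, and all logarithms arising in Lemmas 2 and 3 are $\widetilde O(1)$.

By Lemma 4 and (20), the stage takes $\widetilde O(\bar k+\Lambda\kappa^{1/3})=\widetilde O(\kappa^{1/3})$ iterations.

**All stages.** In the first stage, strong convexity gives

$$F_\mu(\mathbf y)-\min F_\mu\le\tfrac12\|\nabla F_\mu(\mathbf y)\|^2\le R^2/2,$$

so (19) holds.

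Now suppose that the stage with parameter $2\mu$ has ended at $\theta$. By (21), its optimality gap is at most $\epsilon/8$, and $\|\theta\|\le\|\mathbf y\|+3R/2$. Hence $2\|A^T\theta\|_\infty+\omega\le3\Theta$. By (7) and (4), $h(p_\mu(A^T\theta))\le\Lambda$.

Using $p_\mu(A^T\theta)$ as a candidate in (5) gives $F_\mu(\theta)\le F_{2\mu}(\theta)+\mu\Lambda$. Also $F_\mu\ge F_{2\mu}$ everywhere, because $h\ge0$. The new gap is therefore at most $\epsilon/8+\mu\Lambda\le2\mu\Lambda$, and (19) holds by induction.

At the last stage, (3), Lemma 1 and (21) apply. Since $\bar f$ is $\Theta$-Lipschitz on $\Delta$ in the $\ell_1$-norm,

$$f(\hat\beta)\le\bar f(\hat p)\le f(\beta^*)+\frac\epsilon2+\frac\epsilon8+\frac\epsilon4<f(\beta^*)+\epsilon.$$

The values of $\kappa$ double from stage to stage and end at $2\Lambda R^2/\epsilon$. Summing over the stages proves (8). Multiplying by the costs in Lemmas 2 and 3, and adding one preprocessing per stage, proves (9).

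Finally, at most $\widetilde O(t_\epsilon)$ randomized subroutines are called up to the first failure. Run each with fresh randomness and with failure probability $\delta$ divided by this bound. This changes only logarithmic factors, and a union bound completes the proof. □
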